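\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Numerical Ranges and Spectral Sets: the sharp first-order constant for wide apertures.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega\subset\C$ be an unbounded convex domain of aperture $\pi-2\beta$, and let $C_\Omega$ be the best (scalar) spectral constant for operators with numerical range in $\Omega$. An estimate of Crouzeix gives $C_\Omega\le 1+\frac4\pi\beta+O(\beta^2)$. We prove that $C_\Omega=1+\beta+O(\beta^{7/6})$ as $\beta\to0$, uniformly in $\Omega$. We also show by an example that the aperture does not determine $C_\Omega$ exactly, and that the sector is not always the worst domain.
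\end{abstract}

\paragraph{2000 Mathematical subject classifications\,:}47A25 ; 47A12 ; 47A64

\noindent{\bf Keywords\,:}{ numerical range, spectral set, operator geometric mean}

\section{Introduction}
Let $\Omega\subset\C$ be an unbounded open convex set whose aperture (the largest angle of a sector contained in $\Omega$) is $2\alpha=\pi-2\beta$, with $0<\beta<\pi/2$. We write $C_\Omega$ for the least constant such that $\|f(A)\|\le C_\Omega\sup_\Omega|f|$ for all bounded Hilbert space operators $A$ with numerical range $W(A)\subset\overline\Omega$ and all rational functions $f$ bounded in $\Omega$. Crouzeix \cite{cr} proved that
\[
C_\Omega\le K(\alpha)=1-\frac\alpha\pi+\sqrt{2-\frac{4\alpha}\pi+\frac{\alpha^2}{\pi^2}}=1+\frac4\pi\beta+O(\beta^2),
\]
which reduces to von Neumann's inequality at $\beta=0$. We determine how far this can be lowered near that endpoint: there is an absolute constant $C$ such that, for every such $\Omega$,
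\begin{equation}\label{main}
1+\beta-C\beta^{3/2}\le C_\Omega\le 1+\beta+C\beta^{7/6}.
\end{equation}
Thus, as $\beta\to0$, the excess $K(\alpha)-1$ can be multiplied by $\pi/4+o(1)$ for all domains, and by no smaller constant for any of them. Although the shape plays no role at first order, it does matter. With $S_\alpha=\{z\ne0: |\arg z|<\alpha\}$, we show that
\begin{equation}\label{example}
C_\Omega>1.435\quad\text{for }\Omega=S_{\pi/4}\cap\{\Re z>1-1/\sqrt2\},
\end{equation}
whereas $C_{S_{\pi/4}}=\sqrt2$ by a theorem of Putinar and Tsikalas \cite[Theorem C]{pt}.
\medskip

The bound $C_\Omega\le2$ is now known for all convex domains \cite{jin,ls}. For sectors, \cite{pt} gives the upper bound $\max(\sqrt2,\sqrt{4-8\alpha/\pi})$ and, if $\alpha<\pi/4$, the lower bound $2^{1-2\alpha/\pi}$. None of these improves on $K(\alpha)$ for small $\beta$, and the older estimate $(\pi-\alpha)/\alpha$ of \cite{bcd} also has the slope $4/\pi$. The lower bound in \eqref{main} comes from expanding the $2\times2$ sector examples of \cite{cr04}, transferred to $\Omega$ as in \cite[Lemma 4.3]{cr16}. What is new is that this lower bound cannot be beaten at first order, in any dimension or for any shape, and the example \eqref{example}.

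The proof of the upper bound starts from the double layer potential, as in \cite{crpa,cr}. We obtain an identity containing a nonnegative term, a close relative of the error term of \cite{ls}. Every increasing family of positive contractions of $L^2(\R)$ gives a lower bound for this term. We build such a family from the operator geometric mean, in the form used by Fuchs and Caves \cite{fc} to distinguish quantum states.
\medskip

\noindent\textbf{Remark.} {\it Only scalar functions $f$ are considered. We do not compute the constant $C$, we do not claim that the exponent $7/6$ is optimal, and we do not determine $\sup_\Omega C_\Omega$ for a fixed $\alpha$.}

\section{The lower bounds}
We denote by $\A(\Omega)$ the algebra of functions holomorphic in $\Omega$ and continuous on $\overline\Omega\cup\{\infty\}$. The bounded rational functions are dense in it, by Mergelyan's theorem. Put $\lambda=\pi/(2\alpha)$ and, for $0<\theta<\alpha$, $b=(\sin^2\alpha-\sin^2\theta)^{1/2}$.

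\begin{lemma}\label{two}
Let $0\le c\le\cos\theta-b$, and define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=\frac{1+c^{2\lambda}}{1-c^{2\lambda}}\tan\lambda\theta$. Then, for $\Omega=S_\alpha\cap\{\Re z>c\}$,
\[
C_\Omega\ge\frac{b+\sin\alpha}{\sin\theta}\,\tan\frac\vartheta2 .
\]
The bound obtained with $c=0$ holds for every convex domain of aperture $2\alpha$.
\end{lemma}
\begin{proof}
The numerical range of $A=\left(\begin{smallmatrix}e^{i\theta}&2b\\0&e^{-i\theta}\end{smallmatrix}\right)$ is the ellipse with centre $\cos\theta$, horizontal semi-axis $b$ and vertical semi-axis $\sin\alpha$. It is tangent to both sides of $S_\alpha$, so it lies in $\overline\Omega$. The function $\Phi(z)=z^\lambda-c^{2\lambda}z^{-\lambda}$ has positive real part in $\Omega$, and $\Phi(e^{\pm i\theta})=re^{\pm i\vartheta}$ for some $r>0$. Hence $f=(\Phi-r)/(\Phi+r)$ is bounded by $1$, and
\[
f(A)=\frac{\tan(\vartheta/2)}{\sin\theta}(A-\cos\theta),\qquad \|A-\cos\theta\|=b+\sin\alpha .
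\]
For a general domain we may assume that $S_\alpha\subset\Omega$. Given $\alpha'\in(\alpha,\pi/2)$, we have $\Omega+a\subset S_{\alpha'}$ for some $a>0$. Define $f$ as above, with $c=0$ and $\lambda=\pi/(2\alpha')$, and apply $f((z+a)/R)$ to the matrix $RA$. Let $R\to\infty$, then $\alpha'\to\alpha$.
\end{proof}

\begin{theorem}
Every convex domain of aperture $\pi-2\beta$ satisfies $C_\Omega\ge1+\beta-\frac2{\sqrt\pi}\beta^{3/2}-C\beta^2$. Moreover, for $\Omega=S_\alpha\cap\{\Re z>c\}$ with $c=1-\sin\alpha$,
\[
C_\Omega\ge\frac{\pi\sin\alpha}{2\alpha}\ \frac{1+c^{\pi/\alpha}}{1-c^{\pi/\alpha}} .
\]
\end{theorem}
\begin{proof}
For small $\beta$, take $c=0$ and $\theta=\pi/2-\delta$ with $\delta=\frac12\sqrt{\pi\beta}$ in Lemma~\ref{two}. Then
\begin{align*}
\log\frac{b+\sin\alpha}{\sin\theta}&=\operatorname{arsinh}\frac b{\cos\delta}=\delta+\frac{\delta^3}6-\frac{\beta^2}{2\delta}+O(\beta^2),\\
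\log\tan\frac{\lambda\theta}2&=-\delta-\frac{\delta^3}6+\beta-\frac{2\beta\delta}\pi+O(\beta^2),
\end{align*}
and adding gives the first claim. For the second, note that $\cos\theta-b=\cos^2\alpha/(\cos\theta+b)\ge1-\sin\alpha$, and let $\theta\to0$.
\end{proof}
For $\alpha=\pi/4$ the second bound equals $1.4351\ldots$, which proves \eqref{example}.

\section{The upper bound in the case of matrices}
From now on $\beta$ is small and $\gamma=2\beta/\pi$. The letter $C$, and the constants implied by $\asymp$, are absolute. In this section we assume that
\[
\Omega=\{x+iy: y>\psi(x)\},\qquad \psi'(\pm\infty)=\pm\tan\beta,
\]
where $\psi$ is smooth and convex and $\psi''$ has compact support, and that $A$ is a matrix with $W(A)\subset\Omega$. We write $\A=\A(\Omega)$, $\sigma(x)=x+i\psi(x)$, and $h(x)$ for $h(\sigma(x))$. Set
\begin{align*}
B(y,x)&=\psi(y)-\psi(x)-\psi'(x)(y-x)\in[0,C\beta|x-y|],\\
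M(x)&=\Im\big(\overline{\sigma'(x)}(A-\sigma(x))\big)\ge0,\\
\mu(x,y)&=\frac1\pi\Im\frac{\sigma'(x)}{\sigma(x)-\sigma(y)}=\frac{B(y,x)}{\pi|\sigma(x)-\sigma(y)|^2},\\
\mu(x,A)&=\frac1\pi\Im\frac{\sigma'(x)}{\sigma(x)-A}=\frac1\pi(\overline{\sigma(x)}-A^*)^{-1}M(x)(\sigma(x)-A)^{-1}.
\end{align*}
A direct computation gives
\begin{equation}\label{ker}
\int\mu(x,y)\,dx=\gamma,\quad \mu(x,y)\le\frac{C\beta}{|x-y|},\quad
\Big|\frac{\sigma'(x)}{\sigma(x)-\sigma(y)}-\frac1{x-y}\Big|\le C\mu(x,y).
\end{equation}
Let $\mathcal Kh(y)=\int h(x)\mu(x,y)\,dx$. By \eqref{ker}, $\mathcal Kh(y)\to\gamma h(\infty)$ as $|y|\to\infty$ if $h\in\A$. From \cite[Section 2]{cr} and density we have, for $h\in\A$,
\begin{equation}\label{dl}
\int h(x)\mu(x,A)\,dx=h(A)+\tilde h(A)^*,\quad\text{with }\tilde h\in\A,\ \ \tilde h=\mathcal K\bar h\text{ on }\partial\Omega .
\end{equation}

The supremum $\kappa\ge1$ of $\|h(A)\|$ over the unit ball of $\A$ is attained at a function $f$ which is a finite Blaschke product composed with a conformal map \cite{cr04}. Thus $|f|=1$ on $\partial\Omega$, and $f$ is smooth on $\overline\Omega$. Since $\Omega$ coincides with a sector near infinity, $f-f(\infty)$ and $zf'$ are $O(1/|z|)$. Choose unit vectors with $f(A)v=\kappa w$ and $f(A)^*w=\kappa v$. The functional $h\mapsto\kappa^{-1}\langle h(A)v,w\rangle$ has norm $1$ and attains it at $f$. As in \cite[Theorem 4.5]{bi}, there is therefore a probability measure $\phi$ such that
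\begin{equation}\label{phi}
\langle h(A)v,w\rangle=\kappa\int h\bar f\,d\phi,\qquad \langle h(A)v,v\rangle=\langle h(A)w,w\rangle=\int h\,d\phi .
\end{equation}
Testing on $(z-z_0)/(z-z_0+in)$, with $z_0$ below $\Omega$ and $n\to\infty$, shows that $\phi$ has no mass at infinity. We regard it as a measure on $\R$, and put
\[
d\nu(x)=d\phi(x)+\frac1\gamma\Big(\int\mu(x,y)\,d\phi(y)\Big)dx,\qquad \varrho(x)=\frac1\gamma\int\mu(x,y)\,d\nu(y).
\]
Both $\nu$ and $\varrho\,dx$ have mass $2$. The function $(1+|x|)\varrho(x)$ is bounded, by \eqref{ker} and because $\mu$ is bounded and vanishes when $\psi$ is affine between $x$ and $y$. We write $\|\cdot\|_\phi$ and $\|\cdot\|_\nu$ for the $L^2$ norms, and define a Hilbertian seminorm on $\A$ by
\[
n(h)^2=\beta\|h\|_\nu^2+\inf_{c\in\A}\|h-f\bar c\|_\nu^2 .
\]

\begin{lemma}
For $h,h_1\in\A$, and with $u^h_x=(\sigma(x)-A)^{-1}(h(x)-h(A))v$,
\begin{align}
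&(1-\gamma)\big(\|h(A)v\|^2-\|h\|_\phi^2\big)+\frac1\pi\int\langle M(x)u^h_x,u^h_x\rangle dx\notag\\
&\hspace{4cm}=\iint|h(x)-h(y)|^2\mu(x,y)\,dx\,d\phi(y),\label{id}\\
&\Big|\langle h(A)v,h_1(A)v\rangle-\int h\bar h_1\,d\phi\Big|\le C\,n(h)\,n(h_1).\label{gram}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{dl} and \eqref{phi}, $\int\varphi(x)\langle\mu(x,A)v,v\rangle dx=\int(\varphi+\mathcal K\varphi)\,d\phi$ for $\varphi\in\A+\bar\A$. By density this holds for $\varphi=|h|^2$. Put $e_x=(h(x)-h(A))v$. Expanding, and using \eqref{dl} and \eqref{phi} again, we get
\[
\int\langle\mu(x,A)e_x,e_x\rangle dx=\int\big(|h|^2+\mathcal K|h|^2-2\Re(h\,\mathcal K\bar h)\big)d\phi-(1-\gamma)\|h(A)v\|^2 .
\]
This is \eqref{id}. It implies $\|h(A)v\|^2\le\|h\|_\phi^2+C\beta\|h\|_\nu^2$ and $\kappa\le1+C\beta$. The same computation with $e_x=(c(x)-c(A))^*w$ gives $\|c(A)^*w\|^2\le\|c\|^2_\phi+C\beta\|c\|^2_\nu$ for $c\in\A$. Hence, by \eqref{phi},
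\begin{align*}
\|h(A)v\|^2&\ge2\Re\langle h(A)v,c(A)^*w\rangle-\|c(A)^*w\|^2\\
&\ge\|h\|_\phi^2-\|h-f\bar c\|_\phi^2-C\beta(\|h\|_\nu^2+\|c\|_\nu^2).
\end{align*}
Since $\|c\|_\nu\le\|h\|_\nu+\|h-f\bar c\|_\nu$, this proves \eqref{gram} for $h_1=h$. The general case follows by polarization.
\end{proof}

Our aim is a lower bound for the nonnegative integral on the left of \eqref{id}, when $h=f$. For $g\in L^2(\R)$ put
\[
\widehat Vg(z)=\int\frac{f(x)-f(z)}{\sigma(x)-z}\,g(x)\sigma'(x)\,dx,\qquad
Vg(y)=\int\frac{f(x)-f(y)}{x-y}\,g(x)\,dx,
\]
and $Ug=(\widehat Vg)(A)v=\int g(x)\sigma'(x)u^f_x\,dx$. We identify a bounded Hermitian form on $L^2(\R)$ with its operator, and write $P[g]=\langle Pg,g\rangle$. For $t\in\R$, let $E^0_t$ be the multiplication by $1_{(-\infty,t)}$, and let
\[
P^\pm_{0,t}[g]=\int(y-t)_\pm|Vg|^2d\phi,\qquad R_t=U^*(\Re A-t)U-P^+_{0,t}+P^-_{0,t},
\]
where $x_\pm=\max(\pm x,0)$. The operators $P^\pm_{0,t}$ and $R_t$ are of trace class, by the behaviour of $f$ at infinity. Finally, set
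\[
e_t(E)=\tr(EP^+_{0,t})+\tr((I-E)P^-_{0,t}).
\]

\begin{lemma}\label{relabel}
If $0\le E_t\le I$ is a nondecreasing family of operators on $L^2(\R)$, then
\[
(1-\gamma)(\kappa^2-1)\le\frac1\pi\int\big(e_t(E_t)+\tr((E_t-E^0_t)R_t)\big)\psi''(t)\,dt+C\beta^3 .
\]
\end{lemma}
\begin{proof}
We have $M'(t)=-\psi''(t)(\Re A-t)$. Let $t_0<\dots<t_N$ subdivide an interval containing the support of $\psi''$, and put $Y_j=UE_{t_j}U^*$. Since $M\ge0$,
\[
\tr M(t_0)Y_0+\sum_{j=1}^N\tr M(t_j)(Y_j-Y_{j-1})+\tr M(t_N)(UU^*-Y_N)\ge0 .
\]
Summing by parts and refining the subdivision, we obtain
\[
\tr M(+\infty)UU^*+\int\tr\big(E_tU^*(\Re A-t)U\big)\psi''(t)\,dt\ge0 .
\]
For the family $E^0_t$, the left side equals $\int|\sigma'|^2\langle Mu^f_x,u^f_x\rangle dx$. This is at most $\int\langle Mu^f_x,u^f_x\rangle dx+C\beta^3$, because the last integral is $O(\beta)$ by \eqref{id}. Subtraction gives
\[
\int\langle Mu^f_x,u^f_x\rangle dx+C\beta^3\ge\int\big(e_t(E^0_t)-e_t(E_t)-\tr((E_t-E^0_t)R_t)\big)\psi''(t)\,dt .
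\]
Now $B(y,x)$ is the integral of $|y-t|\psi''(t)$ over the $t$ lying between $x$ and $y$. Therefore
\begin{align*}
\int e_t(E^0_t)\psi''(t)\,dt&=\iint B(y,x)\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,d\phi(y)\\
&\ge\pi\iint|f(x)-f(y)|^2\mu(x,y)\,dx\,d\phi(y).
\end{align*}
It remains to use \eqref{id} with $h=f$.
\end{proof}

The family $E_t$ will come from the next lemma. For bounded positive operators $P^\pm$, put $a_\pm=(P^\pm)^{1/2}$ and $F(P^-,P^+)=\|a_+a_-\|_1$, where $\|\cdot\|_1$ is the trace norm. This quantity, the fidelity, is nondecreasing in both arguments. It equals $\|b_+b_-^*\|_1$ whenever $P^\pm=b_\pm^*b_\pm$.

\begin{lemma}\label{mean}
To every pair $P^-,P^+\ge0$ one can associate an operator $0\le E\le I$, nondecreasing in $P^-$ and nonincreasing in $P^+$, with the following properties.

{\rm(i)} If $F=F(P^-,P^+)$ is finite, then $\tr a_+Ea_++\tr a_-(I-E)a_-=F$ and $\|a_+Ea_-\|_1\le F$.

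{\rm(ii)} Let $\mathcal U_s$ be a unitary group, and write $X^s=\mathcal U_s^*X\mathcal U_s$. Assume that, for $P=P^-$ and for $P=P^+$, there is $P'$ with $\pm P'\le\Lambda P$ and $\pm(P^s-P-sP')\le\Lambda^2s^2P$ for small $s$. Then, for small $s$,
\[
\pm(E^s+E^{-s}-2E)\le C\Lambda^2s^2E(I-E).
\]
\end{lemma}
\begin{proof}
\textit{a) The invertible case.} Let $T=(P^-)^{-1}\#P^+$ be the geometric mean, that is, the positive solution of $TP^-T=P^+$, and put $E=(I+T)^{-1}$. The mean $\#$ is homogeneous, monotone and jointly concave \cite{ka}. This gives the monotonicity of $E$. In the polar decomposition $a_+a_-=D|a_+a_-|$ we have $|a_+a_-|=a_-Ta_-$ and $a_+D=Ta_-$. Hence
\begin{equation}\label{polar}
a_-(I-E)a_-+D^*a_+Ea_+D=|a_+a_-|,\qquad a_+Ea_-=Da_-(I-E)a_- .
\end{equation}
Under the hypothesis of (ii), and with $\delta=C\Lambda^2s^2$, we have $X^s+X^{-s}\le2(1+\delta)X$ for $X=P^\pm$ and for $X=(P^\pm)^{-1}$. By concavity, the same holds for $X=T$. The function $x/(1+x)$ is operator monotone and concave, so
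\[
\tfrac12\big((I-E)^s+(I-E)^{-s}\big)\le\frac{(1+\delta)T}{I+(1+\delta)T}\le I-E+\delta E(I-E).
\]
Exchanging $P^-$ and $P^+$ exchanges $E$ and $I-E$, which gives the other half of (ii).
\smallskip

\textit{b) The general case.} Let $E_n,D_n$ correspond to the pair $P^\pm+I/n$, and let $E$ be the weak limit of $E_n$ along a fixed free ultrafilter. Monotonicity is preserved. So is (ii), since the weak limit of $E_n^2$ is at least $E^2$. From \eqref{polar} we get, in the limit,
\begin{align*}
&a_-(I-E)a_-\le|a_+a_-|,\qquad a_+Ea_+\le|a_-a_+|,\\
&|\langle a_+Ea_-x,y\rangle|^2\le\langle|a_+a_-|x,x\rangle\langle|a_-a_+|y,y\rangle .
\end{align*}
The last inequality gives $\|a_+Ea_-\|_1\le F$. Let $a_+a_-=\sum s_j\langle\cdot,x_j\rangle y_j$, with $s_j>0$, be a singular value decomposition. By the first two inequalities, the traces in (i) can be computed on the $y_j$ and on the $x_j$. Since $D_nx_j\to y_j$, \eqref{polar} shows that their $j$-th terms add up to $s_j$.
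\end{proof}

We cannot apply this directly to $P^\pm_{0,t}$, because control of $R_t$ will require property (ii). We therefore perturb these forms, keeping them monotone in $t$. Let $m$ be the piecewise affine function with values $0,-1,0,1,0$ at $-2,-1,0,1,2$, vanishing outside $[-2,2]$. Define a square function by
\[
Q_rq(y)=\int m(u)q(y+ru)\,du,\qquad \mathcal Sq(y)^2=|q(y)|^2+\int_0^\infty|Q_rq(y)|^2\frac{dr}r .
\]
Put $\omega_{t,y}(x)=\min\big(\frac{x-t}{y-t},\frac{y-t}{x-t}\big)^{1/2}$ if $(x-t)(y-t)>0$, and $\omega_{t,y}(x)=0$ otherwise. Let $\omega_t=\int\omega_{t,y}\,d\nu(y)$ and
\begin{align*}
P^\pm_{1,t}[g]={}&\int(y-t)_\pm|Vg|^2d\nu+\int(x-t)_\pm\,\varrho\,|g|^2dx\\
&+\int_{\pm(y-t)>0}\omega_t\,\big((\mathcal Sg)^2+(\mathcal S(fg))^2\big)dy,\\
P^\pm_t={}&P^\pm_{0,t}+\eta P^\pm_{1,t},\qquad \eta=\beta^{1/3}.
\end{align*}
These forms are bounded, and $P^\pm_{0,t}\le P^\pm_{1,t}$. Term by term, $P^-_t$ is nondecreasing and $P^+_t$ is nonincreasing in $t$. Hence the operators $E_t$ given by Lemma~\ref{mean} form a nondecreasing family.

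In the next two lemmas we fix $t$ with $\nu(\{t\})=0$. We translate so that $t=0$ and $\sigma(0)=0$, and drop the index $t$. The group $\mathcal U_s$ is the multiplication by $|x|^{is}$. By density, it suffices to test forms on functions with compact support in $\R\setminus\{0\}$.

\begin{lemma}\label{pad}
The operators $P^\pm$ satisfy the hypothesis of Lemma~\ref{mean}{\rm(ii)} with $\Lambda=C\eta^{-1/2}$. Moreover, $F(P^-,P^+)\le\pi+C\sqrt\eta$ and
\begin{equation}\label{nat}
\tr a_+E^0a_++\tr a_-(I-E^0)a_-+\|a_+E^0a_-\|_1\le C .
\end{equation}
\end{lemma}
\begin{proof}
We treat $P^+$; the statements for $P^-$ are symmetric.
\smallskip

\textit{a) An equivalent norm.} Put $G(x)=\int_0^x(x-s)q(-s)\,ds$ for $x>0$, $G(x)=0$ for $x\le0$, and $Hq(x)=G(x)/x^2$. We claim that, if a weight on $(0,\infty)$ satisfies $\omega(x)\le\omega(y)\max(x/y,y/x)^{3/4}$, then
\begin{equation}\label{lp}
\int_0^\infty\omega\,(\mathcal Sq)^2\asymp N_\omega(q)^2:=\int_0^\infty\omega\,(|q|^2+|Hq|^2).
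\end{equation}
Suppose first that $q$ is supported in $(0,\infty)$. By Plancherel's theorem, $Q_r(\omega^{1/2}q)$ has norm at most $CN_\omega(q)$ in $L^2(dy\,dr/r)$. The difference $\omega^{1/2}Q_rq-Q_r(\omega^{1/2}q)$ is obtained by applying to $\omega^{1/2}q$ a kernel whose norm in $L^2(dr/r)$ is at most $C(\max(x/y,y/x)^{3/8}-1)/|x-y|$. This homogeneous kernel is bounded on $L^2(0,\infty)$, by Schur's test with $x^{-1/2}$.

Suppose next that $q$ is supported in $(-\infty,0)$. For $y>0$, two integrations by parts give
\[
Q_rq(y)=r^{-2}\big(2G(r-y)-G(2r-y)\big).
\]
The first term vanishes for $r<y$. Also, the integrals of $\omega(y)(y+x)^{-5}$ over $y>0$ and over $y>x$ are both comparable with $\omega(x)x^{-4}$. This gives the upper bound in \eqref{lp} and, on restricting to $r<y$, the lower bound. The general case follows by the triangle inequality.

We also note a pointwise estimate. Let $y>0$, $|z|\le1/10$, and
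\[
j(x)=\frac{(|x|/y)^z-1}{x-y}\qquad\text{or}\qquad j(x)=\frac{1_{x<0}}{x-y}.
\]
Then $|j(x)|$ for $x>0$, and $x^2|j''(x)|$ for $x<0$, are at most $C\max(|x|/y,y/|x|)^{1/10}/(|x|+y)$. Integrating twice by parts on $x<0$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{pt}
y\,\Big|\int jq\,dx\Big|^2\le C\,N_{\omega_{0,y}}(q)^2 .
\end{equation}

\textit{b) The action of the group.} Write $P^+[g]=\|Lg\|^2$, where $Lg$ is the list of the functions of $y>0$ occurring in the definition of $P^+$. For complex $z$ with $|z|\le1/10$, put $L(z)=y^{-z}L|x|^z$. We claim that
\[
\|(L(z)-L)g\|^2\le CP_1^+[g]\le C\eta^{-1}\|Lg\|^2 .
\]
For the components containing $V$, apply \eqref{pt} to $q=g$ and $q=fg$, integrate in $y$, and use \eqref{lp} with $\omega=\omega_0$. The component containing $\varrho$ does not depend on $z$. For the components containing $\mathcal S$, apply \eqref{lp} with the weights $\omega_0x^{-2\Re z}$ and $\omega_0$. It then suffices to bound $x^{-z}H(|\cdot|^zq)$ by $Hq$ in $L^2(\omega_0\,dx)$. Two integrations by parts give
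\[
|x^{-z}H(|\cdot|^zq)(x)|\le|Hq(x)|+\frac Cx\int_0^x\Big(\frac xs\Big)^{1/10}|Hq(s)|\,ds,
\]
and Schur's test applies because $\frac1{10}+\frac14<\frac12$. The claim follows.

Since $P^+[\mathcal U_sg]=\|L(is)g\|^2$, Cauchy's estimates for the holomorphic function $z\mapsto L(z)g$ now give the first assertion of the lemma.
\smallskip

\textit{c) Proof of \eqref{nat}.} By \eqref{lp} and \eqref{pt},
\[
P_1^+[E^0g]\le C\sum_{e\in\{1,f\}}\|\omega_0^{1/2}H(eg)\|^2_{L^2(0,\infty)} .
\]
Factor $H=H_2H_1$, with $H_1q(x)=x^{-1}\int_0^xq(-s)ds$ and $H_2q(x)=x^{-2}\int_0^xs\,q(s)ds$. The operator $H_1$ is bounded, by Hardy's inequality. The squared Hilbert--Schmidt norm of $\omega_0^{1/2}H_2$ is $\int_0^\infty\omega_0\,dx/(3x)\le C$. Hence $\tr E^0P_1^+E^0\le C$. To obtain
\begin{equation}\label{cross}
\|(P_1^+)^{1/2}E^0(P_1^-)^{1/2}\|_1\le C,
\end{equation}
it suffices to bound the squared Hilbert--Schmidt norm of $H_1e(P_1^-)^{1/2}$, which is
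\[
\int_0^\infty P_1^-[\bar e\,1_{(-x,0)}]\,\frac{dx}{x^2}.
\]
By Fubini's theorem and \eqref{lp}, the last two terms of $P_1^-$ contribute at most $\int\varrho+C\int\omega_0\,dx/|x|\le C$.

For the first term, note that $|V(\bar f1_J)|=|V1_J|$ for every interval $J$. If $J$ is centred at $y$, then $|V1_J(y)|\le C$. Indeed, \eqref{ker} allows us to replace $V$ by $\widehat V$, and the path of integration can then be moved inside $\overline\Omega$ to one of length at most $C|J|$ staying at distance at least $|J|/2$ from $\sigma(y)$. Consequently, for $y<0$,
\[
|V1_{(-x,0)}(y)|\le C\,1_{x>|y|}+2\big|\log|1-x/|y||\big| .
\]
The square of the right side has integral $C/|y|$ against $dx/x^2$, so the first term also contributes at most $C$. This proves \eqref{cross}. Since $P^\pm\le2P_1^\pm$, \eqref{nat} follows.
\smallskip

\textit{d) The fidelity.} Adding \eqref{cross} to its symmetric version gives $F(P_1^-,P_1^+)\le C$. Factoring $P^\pm$ through the pair $\big((P_0^\pm)^{1/2},(\eta P_1^\pm)^{1/2}\big)$, we deduce
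\[
F(P^-,P^+)\le F(P_0^-,P_0^+)+C\sqrt\eta .
\]
Now $F(P_0^-,P_0^+)$ is the trace norm, with respect to $\phi$, of the kernel $\sqrt{y|y'|}\,\rho(y,y')$, $y'<0<y$, where
\[
\rho(y,y')=\int\frac{(f(x)-f(y))\overline{(f(x)-f(y'))}}{(x-y)(x-y')}\,dx .
\]
Put $k(y)={\rm p.v.}\int(f(x)-f(\infty))(x-y)^{-1}dx$. Partial fractions give
\[
(y-y')\rho(y,y')=-\overline{f(y')}\,\big(k(y)-k(y')\big)-f(y)\,\overline{\big(k(y)-k(y')\big)} .
\]
By Cauchy's formula and \eqref{ker}, $k=i\pi(f-f(\infty))+O(\beta)$. So the right side is $2i\pi\big(1-f(y)\overline{f(y')}\big)$, plus four products $p(y)q(y')$ with $\|p\|_\infty\|q\|_\infty\le C\beta$. We have
\[
\frac{\sqrt{y|y'|}}{y-y'}=\int_0^\infty\sqrt y\,e^{-sy}\,\sqrt{|y'|}\,e^{-s|y'|}\,ds .
\]
By the Cauchy--Schwarz inequality, this kernel multiplied by $p(y)q(y')$ has trace norm at most
\[
\tfrac12\|p\|_\infty\|q\|_\infty\big(\phi(0,\infty)\,\phi(-\infty,0)\big)^{1/2}\le\tfrac14\|p\|_\infty\|q\|_\infty .
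\]
Hence $F(P_0^-,P_0^+)\le\pi+C\beta$.
\end{proof}

It remains to control $R$. We do so after averaging over the group.

\begin{lemma}\label{rem}
Let $\widetilde R=\frac12\int_\R e^{-|s|}R^s\,ds$. There is an operator $Z\ge0$ such that $\tr Z\le C\beta^{-1/2}$ and $\pm\widetilde R\le C\beta\,(P_1^-+P_1^++Z)$.
\end{lemma}
\begin{proof}
\textit{a) A symmetric estimate.} Let $\A_1=\{h\in\A: zh\in\A\}$. For $h,h_1\in\A_1$ put
\[
\Xi(h,h_1)=\langle A\,h(A)v,h_1(A)v\rangle-\int\sigma h\bar h_1\,d\phi,\qquad p(h)=\sqrt{n(h)\,n(zh)} .
\]
By \eqref{gram}, $|\Xi(h,h_1)|\le Cn(zh)n(h_1)$. With $\zeta=\overline{\sigma'(0)}$ we have
\[
\zeta\,\Xi(h,h_1)-\overline{\zeta\,\Xi(h_1,h)}=2i\Big(\langle M(0)h(A)v,h_1(A)v\rangle-\int B(y,0)h\bar h_1\,d\phi\Big).
\]
Both forms on the right are positive. On the diagonal, the second is at most $C\beta\|h\|_\nu\|zh\|_\nu\le Cp(h)^2$, and by the identity so is the first. By the Cauchy--Schwarz inequality, the right side is bounded by $Cp(h)p(h_1)$. Thus also $|\Xi(h,h_1)|\le Cn(h)n(zh_1)+Cp(h)p(h_1)$. The smaller of $n(zh)n(h_1)$ and $n(h)n(zh_1)$ is at most $p(h)p(h_1)$, whence
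\begin{equation}\label{sym}
|\Xi(h,h_1)|\le C\,p(h)\,p(h_1).
\end{equation}

\textit{b) Localization at one scale.} Let $\theta=\sqrt\beta$. For $j\in\mathbb Z$ put
\[
r_j(y)=\max(|y|e^{-j},e^j/|y|),\qquad \|h\|_j^2=\int|y|\,r_j^{1-\theta}|h|^2d\nu .
\]
We show that, given $h,c\in\A_1$ and $j$, we can write $h=\sum h_l$, with $h_l\in\A_1$ and
\begin{equation}\label{loc}
\Big(\sum p(h_l)\Big)^2\le C\big(\beta\|h\|_j^2+\|h-f\bar c\|_j^2\big).
\end{equation}
The function $u=z/(i\sigma'(0))$ has positive real part in $\Omega$. Let $\chi=1/\cosh\big(\frac\theta2(\log u-j)\big)$. On $\partial\Omega$ we have
\begin{align*}
&|\chi|^2\asymp r_j^{-\theta},\qquad |1-\chi|\le C\theta(1+\log r_j),\\
&|\Im\chi|\le C\theta|\chi|,\qquad |\Im(z\chi)|\le C\theta|z\chi| .
\end{align*}
In the definition of $n$, compare $\chi h$ with $f\,\overline{\chi c}$, and $z\chi h$ with $f\,\overline{z\chi c}$. Since $e^j+e^{-j}y^2\asymp|y|r_j$, we find that
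\[
p(\chi h)^2\le e^jn(\chi h)^2+e^{-j}n(z\chi h)^2
\]
is bounded by the right side of \eqref{loc}.

We split the remainder $h_*=(1-\chi)h$ as $\sum_{l\in\mathbb Z}\varphi_lh_*$, where
\[
\varphi_l=\frac1{1+e^{-l}u}-\frac1{1+e^{1-l}u},\qquad |\varphi_l|\le C/r_l\ \text{ on }\partial\Omega .
\]
The trivial bound $n\le C\|\cdot\|_\nu$ gives $p(\varphi_lh_*)^2\le C\int|y|r_l^{-1}|h_*|^2d\nu$. By the Cauchy--Schwarz inequality with the weights $e^{|l-j|/2}$,
\[
\Big(\sum_lp(\varphi_lh_*)\Big)^2\le C\int|y|\,r_j^{1/2}|h_*|^2d\nu\le C\beta\|h\|_j^2 .
\]
This proves \eqref{loc}. The partial sums of $\sum\varphi_l$ are uniformly bounded and tend to $1$ for $z\ne0$, so \eqref{sym} can be summed over such decompositions.

For $g$ with compact support, take $h=\widehat Vg$ and $c=-\widehat V(\overline{fg})$. Both belong to $\A_1$. By \eqref{ker} and $|f|=1$, the boundary functions $W_1g=h-Vg$ and $W_2g=h-f\bar c$ are given by linear integral operators with kernels bounded by $C\mu(x,y)$. Put
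\[
\Pi_j(g)^2=\beta\|Vg\|_j^2+\beta^{-1}\|W_1g\|_j^2+\beta^{-1}\|W_2g\|_j^2 .
\]
With $h_1=\widehat Vg_1$ we have
\[
\langle Rg,g_1\rangle=\tfrac12\big(\Xi(h,h_1)+\overline{\Xi(h_1,h)}\big)+\int y\,\big(h\bar h_1-Vg\,\overline{Vg_1}\big)\,d\phi .
\]
Hence \eqref{sym}, \eqref{loc} and the Cauchy--Schwarz inequality give, for all $j,l\in\mathbb Z$,
\begin{equation}\label{blocks}
|\langle Rg,g_1\rangle|\le C\,\Pi_j(g)\,\Pi_l(g_1).
\end{equation}

\textit{c) Summation over the scales.} Put $\ell=\log|x|$ and $\ell'=\log|x'|$. The kernel of $\widetilde R$ is that of $R$ multiplied by $(1+(\ell-\ell')^2)^{-1}$. Take a smooth partition of unity $\sum_j\xi(\ell-j)=1$, with $\xi$ supported in $(-1,1)$, and a smooth cut-off $\xi_*$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Expand
\[
\frac{\xi(\ell-j)\,\xi(\ell'-l)}{1+(\ell-\ell')^2}
\]
in a Fourier series in $(\ell-j,\ell'-l)\in(-\pi,\pi)^2$. Its coefficient of index $(k,k')$ is at most $C(1+|j-l|)^{-2}(1+|k|)^{-4}(1+|k'|)^{-4}$. With $\xi_{jk}(x)=\xi_*(\ell-j)e^{ik\ell}$, \eqref{blocks} yields
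\[
|\widetilde R[g]|\le C\sum_{j,k\in\mathbb Z}(1+|k|)^{-4}\,\Pi_j(\xi_{jk}g)^2 .
\]
We split the integrals in $\Pi_j(\xi_{jk}g)^2$ according to whether $y$ belongs to $I_j=\{|\log|y|-j|\le3\}$.

Outside $I_j$, the kernels of $V\xi_{jk}$, $\beta^{-1}W_1\xi_{jk}$ and $\beta^{-1}W_2\xi_{jk}$ are at most $C/\max(|y|,e^j)$, and they vanish unless $|x|\le e^{j+2}$. This part is therefore a positive form in $g$ of trace at most $C\beta\int r_j^{-\theta}d\nu$. The sum of these traces over $j$ is at most $C\beta/\theta$.

On $I_j$ we have $|W_i(\xi_{jk}g)(y)|^2\le C\gamma\int\mu(x,y)|\xi_{jk}g|^2dx$. Summed over $j$, the terms with $W_1$ and $W_2$ contribute at most $C\beta\int|x|\varrho|g|^2dx$. Finally, write $V\xi_{jk}=\xi_{jk}V+[V,\xi_{jk}]$. The first term contributes in total at most $C\beta\int|y||Vg|^2d\nu$. For $y\in I_j$, the commutator has kernel at most $C(1+|k|)/\max(|x|,e^j)$, so it contributes a positive form of trace at most $C\beta(1+k^2)\nu(I_j)$.

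We now sum over $k$ and collect all the trace class forms in $\beta Z$.
\end{proof}

\begin{theorem}\label{mat}
Under the assumptions of this section, $\kappa\le1+\beta+C\beta^{7/6}$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{relabel} to the family $E_t$ constructed above. Fix $t$ with $\nu(\{t\})=0$, which excludes only countably many values, and keep the previous notation. By Lemmas~\ref{mean} and~\ref{pad},
\[
e_t(E)\le F(P^-,P^+)\le\pi+C\beta^{1/6}.
\]
Put $\Delta=E-E^0$ and $\varphi(s)=\tr(\Delta^s\widetilde R)$. Then $\varphi$ is the convolution of $\frac12e^{-|s|}$ with the continuous function $\tr(\Delta^sR)$. Hence
\[
\tr(\Delta R)=\varphi(0)-\varphi''(0).
\]
Let $\Gamma$ be the column with entries $\eta^{-1/2}a_-$, $\eta^{-1/2}a_+$ and $Z^{1/2}$. Lemma~\ref{rem} gives $\pm\widetilde R\le C\beta\,\Gamma^*\Gamma$. By Lemma~\ref{mean}(i) and \eqref{nat}, the operators $a_\pm\Delta a_\pm$ and $a_+\Delta a_-$ have trace norm at most $C$, and $\Delta a_\pm$ have Hilbert--Schmidt norm at most $C$. Therefore
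\[
|\varphi(0)|\le C\beta\,\|\Gamma\Delta\Gamma^*\|_1\le C\beta(\eta^{-1}+\beta^{-1/2})\le C\beta^{1/2}.
\]
Next, if $\pm X\le X_1$ and $\pm Y\le Y_1$, with $Y$ of trace class, then $|\tr XY|\le\tr X_1^{1/2}Y_1X_1^{1/2}$. To see this, add the nonnegative traces of $(X_1+X)(Y_1\mp Y)$ and $(X_1-X)(Y_1\pm Y)$. Since $E^0$ commutes with $\mathcal U_s$, Lemma~\ref{mean}(ii), followed by (i), gives
\begin{align*}
|\varphi''(0)|&=\lim_{s\to0}s^{-2}\big|\tr\big((E^s+E^{-s}-2E)\widetilde R\big)\big|\\
&\le\frac{C\beta}\eta\,\tr\Gamma E(I-E)\Gamma^*\le\frac{C\beta^{1/2}}\eta=C\beta^{1/6}.
\end{align*}
Thus $|\tr(\Delta R)|\le C\beta^{1/6}$. As $\int\psi''=2\tan\beta$, Lemma~\ref{relabel} yields
\[
(1-\gamma)(\kappa^2-1)\le2\tan\beta+C\beta^{7/6}.\qedhere
\]
\end{proof}

\section{The case of general operators}
We now complete the proof of \eqref{main}. Since $1\le C_\Omega\le K(\alpha)$, only small values of $\beta$ need to be considered. After a rotation, $\Omega$ is the region above the graph of a convex function $\psi$ with asymptotic slopes $\pm\tan\beta$.

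Let $A$ be bounded with $W(A)\subset\overline\Omega$, and let $f=p/q$ be a rational function, in lowest terms, bounded by $1$ in $\Omega$. Given a vector $u$, put $u_0=q(A)^{-1}u$, and let $A_0$ be the compression of $A$ to the span of the vectors $A^ju_0$, $0\le j\le\max(\deg p,\deg q)$. Then $W(A_0)\subset W(A)$ and $f(A_0)u=f(A)u$.

The set $W(A_0)+\{x+iy: y\ge|x|\tan\beta\}$ is the epigraph of a convex function $\psi_1\ge\psi$, which is affine with slopes $\pm\tan\beta$ outside a bounded interval. Given $\delta>0$, mollification gives a smooth convex function $\psi_2$ with the same property and $\psi_1\le\psi_2<\psi_1+\delta$. The region above its graph lies in $\Omega$ and contains $W(A_0+i\delta)$. By Theorem~\ref{mat},
\[
\|f(A_0+i\delta)\|\le1+\beta+C\beta^{7/6}.
\]
Letting $\delta\to0$, we obtain the upper bound in \eqref{main}.

Finally, the approximation by $A(I+\varepsilon A)^{-1}$ in \cite[Section 3]{cr} preserves the constant $C_\Omega$. The upper bound therefore also holds for the closed, densely defined operators considered there, with $\mathrm{Sp}(A)\subset W(A)$ and $\overline{W(A)}\subset\Omega$.

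\end{document}
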